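# Sharp Recording Length Exponent for Cut-and-Paste Replay Attacks on Linear Gaussian Systems with Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parity check detects a replay attack by the mismatch where recorded data are joined to live data. This paper determines how long an attacker must record in order to avoid a mismatch, when whole input-output packets may be resent in any order. The plant is linear and minimal, with $n$ states and $\ell$ linearly independent outputs. It runs in a Gaussian steady state under persistent excitation, and its noise level $\epsilon$ tends to zero. If the impulse response is not confined to the multiples of an integer larger than one, the critical recording length is $\epsilon^{-\min\{\ell,n/2\}+o(1)}$. First, below this length and with probability tending to one, the ordinary parity check raises no false alarm and detects every such attack within a bounded number of consecutive replayed packets. Second, above this length, a causal data-driven attack can run forever. With probability tending to one, it evades any time-invariant detector whose window is at most one seventh of the recording and whose probability of a false alarm during the recording vanishes. Finally, no stable and stably invertible linear output filter raises the exponent above the number of outputs. A first-order filter attains that number when the state matrix is nonsingular and the transfer matrix has full row rank.

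## I. Introduction

In a cyber-physical system, the monitoring station knows the plant only through packets that cross a network. An attacker who controls the network can damage the plant unnoticed, as long as the delivered packets look normal. Replay is among the least demanding deception attacks [2]. It needs no model, and it remains possible when packets are authenticated but carry no counter or time stamp.

Most defenses introduce a secret. Watermarking methods add a private excitation to the input and look for its trace in the output [3], [4]. Sequential, delay-based and nonlinear versions are given in [5]–[7]. Moving target and coding methods vary the plant or a sensor filter in a way that the attacker cannot predict [8], [9]. Zhao, Shi, Ding, Li and Fu [1] took a different route. They showed that the joint between live and recorded data changes the covariance of the parity residual [11], even when inputs and outputs are both replayed. They also proposed an output filter that enlarges this change at no cost in control performance. In their approach the dynamics themselves provide the security.

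The strength of this intrinsic security depends on three issues that remain open:

1. The attack model of [1] allows an arbitrary sequence of recorded instants. Its analysis, like those of [3], [5]–[7], [10], concerns one contiguous segment, played once or in a loop. An attacker could instead search the recording for pieces that fit together.
2. It is not known whether a more elaborate detector, or a secret one as suggested in [1], would resist such an attacker for longer.
3. It is not known how much an output filter can add.

This paper settles these issues, at the level of exponents, for persistently excited linear Gaussian systems with noise level $\epsilon\to0$. Let the recording contain $\epsilon^{-\beta}$ packets, and let

$$\beta^*=\min\{\ell,\;n/2\}.$$

For $\beta<\beta^*$ and an aperiodic impulse response, the parity check defeats all rearrangements of the recording simultaneously (Theorem 1). For $\beta>\beta^*$, one attack defeats every time-invariant detector with rare false alarms and a window of at most one seventh of the recording (Theorem 2). Thus the dynamics protect the link for as long as a counter of about $\beta^*\log_2(1/\epsilon)$ bits would. States beyond the first $2\ell$ add nothing to the exponent, whether they belong to the plant or to a filter (Corollary 1).

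Several ingredients have precedents. Joining a recording to itself at matching points underlies video textures [12] and the matched-block bootstrap [13], and $n/2$ is the usual birthday count. The attack uses likelihood-weighted selection, as in [14], with the second-moment argument of the multivariate covering lemma [15]. Filtering a space of rational functions by pole order is a standard device in linear sumset inequalities [16]. To our knowledge, the threshold is new, as is the rank inequality for arbitrary rearrangements (Proposition 1) on which it rests.

Section II formulates the problem. Section III analyzes the parity check. Section IV constructs the attack and solves the filter design problem. Section V gives examples, and Section VI concludes.

**Notation.** $col\{a,b\}$ stacks $a$ and $b$, and $\mathcal E$ is expectation. The forward shift is $q$, and $\mathbb C(q)$ is the field of rational functions. $\mathcal P_j$ is the space of polynomials of degree less than $j$. $I(\cdot\,;\cdot)$ is mutual information, and $z_{<0}$, $z_{[0,h)}$ denote portions of a signal. The constants $c>0$ and $\lambda\in(0,1)$ do not depend on $\epsilon$ and may change from line to line. Limits are taken as $\epsilon\to0$.

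## II. Preliminaries

### A. System Configuration

The plant is

$$x(k+1)=Ax(k)+Bu(k)+\epsilon B_ww(k),\qquad y(k)=Cx(k)+\epsilon v(k),\tag{1}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$, and $w,v$ are independent Gaussian white noises with positive definite covariances. The realization $(A,B,C)$ is minimal, $n\ge1$, and $\ell=\operatorname{rank}C$. Write

$$G(q)=C(qI-A)^{-1}B=\sum_{j\ge1}G_jq^{-j}.$$

The packet sent to the detector at time $k$ is $z(k)=col\{u(k),y(k)\}\in\mathbb R^d$, with $d=m+p$.

**Assumption 1.** *Without attack, $z=z^0+\epsilon z^1$. Here $z^0$ and $z^1$ are independent zero-mean stationary Gaussian processes with rational spectral densities $f_0,f_1$ that do not depend on $\epsilon$. The process $z^0$ is an input-output trajectory of (1) with $\epsilon=0$. At every frequency, $\operatorname{rank}f_0=m$ and $f_0+f_1>0$.*

For example, let $(A,B_w)$ be stabilizable and $u=K\hat x+u_r$, where $A+BK$ is stable and $\hat x$ is the steady-state Kalman prediction. Let the reference $u_r$ be an independent zero-mean stationary Gaussian signal with positive definite rational spectrum. Then $z$ is a stable and stably invertible function of $u_r$ and the innovation, so Assumption 1 holds.

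**Assumption 2.** *The integers $j$ with $G_j\neq0$ have greatest common divisor one.*

This holds whenever $CB\ne0$. It fails only if $G$ is a function of $q^j$ for some $j\ge2$.

### B. Attack Description

Let $z(1),\dots,z(N)$ be the packets of attack-free operation. In a *cut-and-paste attack* the detector receives

$$z_d(k)=z(\tau_k),\qquad \tau_k\in\{1,\dots,N\},\quad k\ge1.\tag{2}$$

The packet at time $k$ is *live* if $\tau_k=k$ and *stale* otherwise. The first $n$ packets are live. Apart from this, $\tau$ is arbitrary and may depend on the data. It may jump, repeat, reverse or interleave. As in [1], the input and output of one instant are replayed together. Once the attacker no longer needs live packets, it can drive the plant freely.

### C. Parity Relations

Fix $s\ge n$. Stack the last $s+1$ received outputs and inputs as $Y_s(k)$ and $U_s(k)$. Noise-free data satisfy $Y_s=H_{0,s}x(k-s)+H_{u,s}U_s$, where $H_{0,s}=col\{C,CA,\dots,CA^s\}$ and $H_{u,s}$ is the Toeplitz matrix of the $G_j$. Let the rows of $Z_s$ be a basis of the left kernel of $H_{0,s}$. The *parity check* raises an alarm when

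$$\|Z_s(Y_s(k)-H_{u,s}U_s(k))\|>\epsilon\log(1/\epsilon).\tag{3}$$

Define

$$\mathcal M=\{[\rho_u\ \ \rho_y]\in\mathbb C(q)^{1\times d}:\ \rho_u=-\rho_yG\},$$

which has dimension $p$ over $\mathbb C(q)$. A *parity relation* is a Laurent polynomial $\rho=\sum_t\rho_tq^t$ in $\mathcal M$. It acts on data as $\sum_t\rho_tz(t)$. Three standard facts are needed.

- **(P1)** The relations supported on $j$ consecutive instants form a space of dimension $p-\ell$ if $j=1$, and $pj-n$ if $j\ge n$. Indeed, by controllability, $(\sum_{0\le t<j}\theta_tq^t)G$ is a polynomial exactly when $\sum_t\theta_tCA^t=0$.
- **(P2)** A Laurent polynomial $\rho$ annihilates $z^0$ almost surely if and only if $\rho\in\mathcal M$. This is because the range of $f_0$ is the graph of $G$ at almost every frequency.
- **(P3)** On an interval of length at least $s+1$, every relation is a linear combination of the residuals in (3) computed inside that interval. Successive windows overlap in $s\ge n$ samples, which determine the state, so data with zero residuals form one trajectory.

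**Remark 1.** *The proofs use (1) only through $G$ and Assumption 1. They therefore cover other signals $z^0$ with rational spectra of constant deficient rank, such as redundant measurements of a plant driven by unmeasured disturbances. A minimal basis of the parity relations has a leading coefficient matrix of full row rank [17]. A constant change of coordinates brings this matrix to $[0\ \ I]$ and produces a strictly proper $G$. Then $\ell$ is the number of basis relations of positive order, and $n$ is the sum of their orders.*

### D. Problem Formulation

A *detector with window $N_0$* raises an alarm whenever the last $N_0$ received packets fall outside a fixed measurable set. The set may depend on the model and on $\epsilon$, and it may be secret. Put

$$N=\lceil\epsilon^{-\beta}\rceil,\qquad \beta>0.$$

The problems are to

1. find the exponents $\beta$ for which the parity check is silent on $z(1),\dots,z(N)$ and detects every attack (2);
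2. decide whether any detector with a window much shorter than $N$ does better;
3. find the largest exponent obtainable with an output filter.

Some restriction on the window is necessary, since a detector that stores all $N$ packets can simply look for repetitions.

## III. Performance Analysis of the Parity Check under Cut-and-Paste Replay

An attack assembled from $\nu$ distant parts of the recording has about $N^\nu$ choices. Each independent parity relation that it must satisfy by chance costs a factor of about $\epsilon$. This section compares the two counts for every possible assembly.

### A. Counting Parity Relations

For a finite-dimensional $\mathbb C$-subspace $F\subset\mathbb C(q)$, let $F^d$ be the row vectors with entries in $F$. Define the *deficiency*

$$\delta(F)=p\dim F-\dim(\mathcal M\cap F^d),$$

with dimensions over $\mathbb C$. It is unchanged when $F$ is multiplied by a nonzero rational function. By (P1), $\delta(\mathcal P_1)=\ell$ and $\delta(\mathcal P_n)=n$. For finite $S\subset\mathbb Z$, put $F_S=\operatorname{span}\{q^t:t\in S\}$.

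**Lemma 1.**

1. *If $F\ne0$, then $\delta(F)\ge\ell$.*
2. *If $F$ contains a nonzero rational multiple of $\mathcal P_n$, then $\delta(F)\ge n$.*
3. *Under Assumption 2, there is $D_0$ such that $\delta(F_S)\ge n$ whenever $|S|\ge D_0$.*

*Proof.* For 1) and 2), it suffices to show that $F\supseteq\mathcal P_j$ with $j\ge1$ implies $\delta(F)\ge\delta(\mathcal P_j)$.

If $F\ne\mathcal P_j$, then $F$ contains a function with a finite pole or a polynomial of degree at least $j$. Hence at some $a\in\mathbb C\cup\{\infty\}$, the largest pole order in $F$ exceeds the largest in $\mathcal P_j$. Taking the Laurent coefficient of that order at $a$ is a nonzero linear functional on $F$. Its kernel $F'$ has codimension one and contains $\mathcal P_j$.

Apply this functional entrywise to $\mathcal M\cap F^d$. The kernel is $\mathcal M\cap(F')^d$. The rank is at most $p$, because vectors with independent leading coefficients are independent over $\mathbb C(q)$. Thus $\delta(F)\ge\delta(F')$, and induction on $\dim F$ gives the claim.

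For 3), let $V_t$ be the space of coefficients $\rho_t$ of relations supported in $S\cap(-\infty,t]$. Since $G$ is strictly proper, these have the form $[0\ \ \theta]$. Adding the elements of $S$ in increasing order gives

$$\delta(F_S)=\sum_{t\in S}(p-\dim V_t),$$

and each term is nonnegative.

Suppose that $G_j\ne0$, $t\in S$ and $t-j\notin S$. Let $t'$ be the first element of $S\cap(t-j,t]$ with $G_{t'-t+j}\ne0$. For a relation supported in $S\cap(-\infty,t']$, the coefficient of $q^{t-j}$ in $\rho_u=-\rho_yG$ must vanish. This says that $\theta G_{t'-t+j}=0$ for all $[0\ \ \theta]\in V_{t'}$, so $\dim V_{t'}<p$. Each $t'$ arises from at most $j$ values of $t$. Therefore

$$|S\setminus(S+j)|\le j\,\delta(F_S)\qquad\text{whenever }G_j\ne0.$$

The left side is an even, subadditive function of $j\in\mathbb Z$. By Assumption 2, $1=\sum a_jj$ for finitely many integers $a_j$, indexed by $j$ with $G_j\neq0$. Put $c_0=\sum|a_j|j$. The number $|S\setminus(S+1)|$ of maximal runs of consecutive integers in $S$ is then at most $c_0\delta(F_S)$.

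If $\delta(F_S)<n$, there are fewer than $c_0n$ runs, and by 2) each is shorter than $n$. So $D_0=c_0n^2$ suffices. ∎

### B. Quantification of the Attack Effect

A *pattern* of length $W\ge n$ consists of a partition of $\{0,\dots,W-1\}$ into nonempty clusters $S_1,\dots,S_\nu$, together with integers $\sigma_0,\dots,\sigma_{W-1}$. We require that $t\in S_1$ and $\sigma_t=t$ for $t<n$. The $\sigma_t$ need not be distinct. The pattern is *rigid* if $\sigma_t-t$ is constant on each cluster.

Take independent copies $z^{0,1},\dots,z^{0,\nu}$ of $z^0$, and place $z^{0,i}(\sigma_t)$ at each position $t\in S_i$. Apply to these data a basis of the $pW-n$ relations on $\{0,\dots,W-1\}$. Let $\kappa$ be the rank of the covariance of the resulting vector.

**Proposition 1 (rank of the residual).** *Under Assumption 1:*

1. *a pattern that is not rigid has $\kappa\ge\nu\ell$;*
2. *a rigid pattern has $\kappa\ge(\nu-1)\ell$;*
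3. *if Assumption 2 also holds, a rigid pattern with $|S_i|\ge D_0$ for some $i\ge2$ has $\kappa\ge n+(\nu-2)\ell$.*

*Proof.* Define a $\mathbb C$-linear map $\phi:\mathcal P_W\to\mathbb C(q)^{\nu+1}$ by

$$\phi(q^t)=(q^t,\ q^{\sigma_t}e_i),\qquad t\in S_i,$$

where $e_i$ is the $i$-th unit vector of length $\nu$. Let $\mathcal N$ consist of the $\rho\in\mathcal P_W^d$ that every component of $\phi$, applied entrywise, sends into $\mathcal M$. By (P2) and independence, these are exactly the relations that vanish almost surely on the pasted data. Hence

$$\kappa=pW-n-\dim\mathcal N.$$

Let $\psi_1,\dots,\psi_r$ be $\mathbb C(q)$-linear combinations of the components of $\phi$, with trivial common kernel. Set

$$E_0=\mathcal P_W,\qquad E_i=E_{i-1}\cap\ker\psi_i,\qquad F_i=\psi_i(E_{i-1}).$$

Then $\sum_i\dim F_i=W$. Since $\mathcal M$ is a $\mathbb C(q)$-space, $\psi_i$ maps $\mathcal N\cap E_{i-1}^d$ into $\mathcal M\cap F_i^d$, with kernel $\mathcal N\cap E_i^d$. Summing dimensions gives

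$$\kappa\ge\sum_{i=1}^r\delta(F_i)-n.\tag{4}$$

For a rigid pattern, take the last $\nu$ components of $\phi$. Then $F_i$ is a shift of $F_{S_i}$, and $F_1\supseteq\mathcal P_n$. Lemma 1 and (4) give 2) and 3).

Now suppose that the pattern is not rigid. Choose one position in each cluster, with position $0$ in $S_1$. Choose one more position whose value of $\sigma_t-t$ differs from that of the position already chosen in its cluster. Since $\phi(q^t)$ is proportional to $(q^{t-\sigma_t},e_i)$, the corresponding $\nu+1$ vectors form a basis of $\mathbb C(q)^{\nu+1}$.

Order the chosen positions as $t_1,\dots,t_{\nu+1}$, with $t_{\nu+1}=0$. Let $\psi_i$ be the $i$-th coordinate of $\phi$ in this basis. The common kernel is trivial because $\phi$ is injective. We have $q^{t_i}\in E_{i-1}$ and $\psi_i(q^{t_i})=1$, so every $F_i$ is nonzero. For $t<n$ we have $\phi(q^t)=q^t\phi(1)$, so $q^t\in E_\nu$ and $\psi_{\nu+1}(q^t)=q^t$. Thus $F_{\nu+1}\supseteq\mathcal P_n$, and (4) gives $\kappa\ge\nu\ell+n-n$. ∎

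### C. Detection Guarantee

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\beta<\beta^*$. There is an integer $W$, independent of $\epsilon$, such that with probability tending to one:*

1. *the parity check (3) raises no alarm on $z(1),\dots,z(N)$;*
2. *simultaneously for all attacks (2), if $W$ consecutive packets are stale, an alarm has been raised by the time the last of them arrives.*

*In particular, every attack is detected, since all packets after time $N$ are stale.*

*Proof.* An attack-free residual is $\epsilon$ times a Gaussian vector with fixed covariance. The probability of a false alarm is thus $O(Ne^{-c\log^2(1/\epsilon)})$, which proves 1).

For 2), put

$$D=\lceil\ell D_0/(\ell-\beta)\rceil,\qquad W=(D+1)s.$$

Consider all sequences $(\tau_0,\dots,\tau_{W-1})$ in $\{1,\dots,N\}$ with $\tau_t=\tau_0+t$ for $t<n$. A *placement* of a pattern is such a sequence with $\tau_t=a_i+\sigma_t$ on $S_i$, for some integers $a_i$. A pattern has at most $N^\nu$ placements.

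*Separated placements.* As the distances between the placed clusters grow, the covariance of $(z^0(\tau_t))_t$ converges to the one with independent clusters. So each pattern has a separation distance beyond which the $\kappa$ largest eigenvalues of the residual covariance are bounded away from zero. Adding the independent term $\epsilon z^1$ only increases the covariance.

By (P3), a placement that passes (3) has a residual of norm at most $c\epsilon\log(1/\epsilon)$. Hence the probability that some separated placement of the pattern passes is at most

$$cN^\nu(\epsilon\log(1/\epsilon))^{\kappa}.\tag{5}$$

This tends to zero if $\kappa>\beta\nu$.

*Finitely many patterns suffice.* Let $g_0=2$. Up to translation of the clusters, only finitely many patterns have all gaps between successive $\sigma$-values in each cluster smaller than $g_i$. Choose $g_{i+1}>g_i$ larger than all their separation distances.

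The sorted values of any sequence $\tau$ have at most $W-1$ gaps. So for some $i<W$, no gap lies in $[g_i,g_{i+1})$. Cutting at the gaps of size at least $g_{i+1}$ exhibits $\tau$ as a separated placement of a pattern from a fixed finite list.

*Surviving patterns.* By (5), with probability tending to one, every sequence that passes comes from a pattern with $\kappa\le\beta\nu$. Since $\beta<\ell$ and $2\beta<n$, Proposition 1 shows that this pattern is rigid, that $\nu\le\ell/(\ell-\beta)$, and that $|S_i|<D_0$ for all $i\ge2$. Thus $\tau_t=\tau_0+t$ at all but fewer than $D$ positions.

On this event, an alarm-free stretch of $W$ received packets that begins with $n$ live packets contains fewer than $D$ stale ones. It therefore contains a later block of $n$ live packets.

Suppose that the packets in $[k,k+W)$ are stale and that no alarm occurs up to time $k+W-1$. Take the last block of $n$ live packets before time $k$. The stretch of length $W$ that begins with this block contains a later live block. That block ends before $k+W$ and cannot meet $[k,k+W)$, so it also lies before $k$. This is a contradiction. ∎

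**Remark 2.** *For an attack with a single jump, consider $n$ packets before the jump and $s$ after it. Whether the two runs form one cluster or two, the construction in Proposition 1 gives two spaces $F_i$ that each contain a multiple of $\mathcal P_n$. Hence $\kappa\ge n$, and by (5) all single jumps are detected when $\beta<n/2$. Theorem 2 will show that several joints are strictly more powerful when $n>2\ell$.*

## IV. Limits of Performance Enhancement

### A. Passive Design

This subsection shows that changing the detector cannot improve the exponent. The attack leaves the live stream, sends a bridge of $b$ individually chosen packets, and re-enters the recording at an earlier time. It then repeats this loop forever. With $b=0$, two choices pay for $n$ constraints. With $b$ large, $b+2$ choices pay for $n+b\ell$ constraints.

The estimates needed are collected in the following lemma, which is proved in the Appendix.

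**Lemma 2.** *Under Assumption 1, there is an integer $g\ge1$ such that, for $0<\epsilon\le1$ and $h\ge n$:*

1. *$I(z(0);z_{<0})=I(z(0);z_{>0})\le\ell\log(1/\epsilon)+c$;*
2. *$I(z_{<0};z_{\ge0})\le n\log(1/\epsilon)+c$;*
3. *$I(z_{<0};z_{\ge g})\le c$;*
4. *$I(z_{<0};z_{\ge h}\mid z_{[0,h)})\le c\lambda^h$;*
5. *blocks of $z(1),\dots,z(N)$ that are at least $h$ steps apart have a joint law within $c\epsilon^{-2}N\lambda^h$ of the product of their laws, in total variation.*

For fixed $b\ge0$, set

$$N_0=\lfloor N/7\rfloor,\quad h=\lceil\log^{3/2}N\rceil,\quad M=\left\lfloor\frac{N_0}{4(b+1)h}\right\rfloor,\quad J=M^{b+2}.$$

Divide the first $7N_0$ instants into seven equal epochs. Mark the following blocks in advance, all at least $h$ steps apart:

- in epoch 1, $M$ training blocks of length $2h+b$;
- in epoch 2, $b$ lists of $M$ single packets;
- in epoch 3, $M$ entry blocks of length $h$;
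- in epoch 7, $M$ exit blocks of length $h$.

A *candidate* $j$ fills $b+2$ slots, in order, with an exit block, one packet from each list, and an entry block. There are $J$ candidates. Let $X_j$ be the resulting string of $2h+b$ packets.

Let $\Sigma$ be the covariance of $2h+b$ consecutive attack-free packets, and let $\bar\Sigma$ be its block diagonal part with respect to the slots. Denote by $\Lambda$ the density of $N(0,\Sigma)$ with respect to $N(0,\bar\Sigma)$.

**Algorithm 1 (bridged loop).**

1. Forward live packets. Replace $\Sigma$ by the sample covariance $\hat\Sigma$ of the training blocks to obtain $\hat\Lambda$. Draw $U$ uniformly from $[0,1]$.
2. Whenever an exit block is completed, go through the candidates that use it, adding $\hat\Lambda(X_j)/J$ to one running sum. Select the first candidate at which the sum exceeds $U$.
3. Send its $b$ single packets, followed by the recording from the start of its entry block to the end of its exit block. Repeat this step forever.

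The algorithm is causal, and its only parameters are $N$ and $b$. The *seam* of a candidate consists of the $N_0$ packets ending with its exit block, its $b$ single packets, and the $N_0$ packets starting with its entry block.

**Theorem 2.** *Let Assumption 1 hold and let $\beta>\beta^*$. There is an integer $b$, independent of $\epsilon$, such that:*

1. *Algorithm 1 selects a candidate with probability tending to one, and the law of its seam is within $o(1)$, in total variation, of the law of $2N_0+b$ consecutive attack-free packets;*
2. *if a detector has window at most $N/7$ and raises a false alarm on $z(1),\dots,z(N)$ with probability $\gamma$, then the probability that it ever raises an alarm under the attack is at most $2\gamma+o(1)$, uniformly over detectors.*

*Proof.* If $\beta>n/2$, take $b=0$. Otherwise $\beta>\ell$, and we take $b=\lceil gn/(\beta-\ell)\rceil$.

*Step 1: information in a set of slots.* For a nonempty set $S$ of slots, let $\Lambda_S$ be the density ratio of the corresponding marginals. Let $I_S$ be the mean of $\log\Lambda_S$ under $N(0,\Sigma)$. We claim that, for some $\eta>0$ and all small $\epsilon$,

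$$I_S\le(\beta|S|-\eta)\log(1/\epsilon).\tag{6}$$

Let $S$ contain $i$ bridge slots. In any order of the slots, $I_S$ is the sum of the mutual informations between each slot and those before it.

If $S$ omits the entry slot, order it from left to right. If it omits the exit slot, order it from right to left. In both cases Lemma 2(1) gives

$$I_S\le i\ell\log(1/\epsilon)+c.$$

The same bound holds if $S$ omits $g$ consecutive bridge slots. To see this, treat the two sides of the gap separately and use Lemma 2(3) between them. In all these cases $i\ell<\beta|S|$.

In the remaining case, $S$ contains both end slots and has no such gap. Lemma 2(1) and (2) give

$$I_S\le(i\ell+n)\log(1/\epsilon)+c.$$

If $b=0$, then $n<2\beta$. If $b>0$, the absence of a gap gives $b<(i+1)g$, so $n<(i+1)(\beta-\ell)$. Either way $i\ell+n<\beta(i+2)=\beta|S|$. There are finitely many sets $S$, so (6) follows.

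*Step 2: the weights average to one.* In Steps 2 and 3, first suppose that the marked blocks are independent.

Since $0<\Sigma\le(b+2)\bar\Sigma$, the variance of $\log\Lambda_S$ under $N(0,\Sigma)$ is

$$\tfrac12\operatorname{tr}\big[(\bar\Sigma_S^{-1}\Sigma_S-I)^2\big]=O(h)=o(\log^2(1/\epsilon)).$$

Also $M=\epsilon^{-\beta+o(1)}$. By (6) and Chebyshev's inequality, the event

$$\Lambda_S\le\epsilon^{\eta/2}M^{|S|}\quad\text{for all nonempty }S$$

has probability tending to one under $N(0,\Sigma)$. Let $\tilde\Lambda$ equal $\Lambda$ on this event and zero elsewhere. Then $\tilde\Lambda\le J$, and

$$\mathcal E|\Lambda(X_j)-\tilde\Lambda(X_j)|\to0.$$

If two candidates agree exactly on the slots in $S\ne\emptyset$, conditioning on those slots gives

$$\mathcal E\{\tilde\Lambda(X_j)\tilde\Lambda(X_{j'})\}\le\epsilon^{\eta/2}M^{|S|}\,\mathcal E\Lambda_S=\epsilon^{\eta/2}M^{|S|}.$$

Such pairs form a fraction at most $M^{-|S|}$ of all pairs. Candidates with no common block are independent. Thus $\Omega=J^{-1}\sum_j\tilde\Lambda(X_j)$ has variance at most $2^{b+2}\epsilon^{\eta/2}$, and $\Omega\to1$ in mean square.

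*Step 3: estimated weights and selection.* The training blocks give

$$\mathcal E\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_F^2=O(h^2/M).$$

Put $\theta=M^{-1/3}$. With probability tending to one, $(1-\theta)\Sigma\le\hat\Sigma\le(1+\theta)\Sigma$, and the same then holds for the block diagonal parts. Using $\bar\Sigma^{-1}\le(b+2)\Sigma^{-1}$, we obtain

$$|\log\hat\Lambda(X)-\log\Lambda(X)|\le c\theta(h+X^T\Sigma^{-1}X).$$

Under $N(0,\Sigma)$, the quadratic form is $\chi^2$ with $O(h)$ degrees of freedom, and $\theta h\to0$. Hence, uniformly over such $\hat\Sigma$,

$$\mathcal E_{N(0,\bar\Sigma)}|\hat\Lambda-\Lambda|=\mathcal E_{N(0,\Sigma)}|\hat\Lambda/\Lambda-1|\to0.$$

Let $\pi_j$ be the probability of selecting $j$, given the data. The selection rule gives

$$\sum_j|\pi_j-\hat\Lambda(X_j)/J|\le\Big|J^{-1}\sum_j\hat\Lambda(X_j)-1\Big|.$$

Together with Step 2, this shows that $\Delta=\sum_j|\pi_j-\tilde\Lambda(X_j)/J|$ tends to zero in probability. Since $\Delta\le1+\Omega$ is bounded in mean square, $\mathcal E\Delta\to0$.

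The error in Lemma 2(5) is smaller than every power of $1/N$, whereas $\Delta\le1+N^{b+2}$. So $\mathcal E\Delta\to0$ also holds for the actual, dependent blocks.

*Step 4: law of the seam.* For any measurable $\varphi$ with values in $[0,1]$,

$$\mathcal E\sum_j\pi_j\varphi(\mathrm{seam}_j)=J^{-1}\sum_j\mathcal E\{\tilde\Lambda(X_j)\varphi(\mathrm{seam}_j)\}+o(1).\tag{7}$$

The left piece of a seam lies in epochs 6 and 7, its single packets lie in epoch 2, and its right piece lies in epochs 3 and 4. These $b+2$ pieces are at least $h$ steps apart. By Lemma 2(5), we may treat them as independent in (7). We may then replace $\tilde\Lambda$ by $\Lambda$. Both errors are $o(1)$, uniformly in $j$ and $\varphi$.

Weighting independent pieces by $\Lambda$ produces the following law. The central string is $N(0,\Sigma)$. Given this string, the earlier packets have their attack-free conditional law given the exit block. Independently, the later packets have theirs given the entry block.

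By the chain rule, the Kullback–Leibler divergence of the attack-free law from this law is a sum of two conditional mutual informations, each bounded by Lemma 2(4). It is therefore at most $c\lambda^h$. By Pinsker's inequality, (7) is the attack-free mean of $\varphi$ up to a uniform $o(1)$. Taking $\varphi=1$ shows that a candidate is selected with probability tending to one. This proves 1).

The loop is longer than $3N_0$. Every received window of length at most $N_0$ is therefore either a stretch of consecutive recorded packets or a part of the seam. The first kind causes an alarm with probability at most $\gamma$. By 1) and stationarity, the second kind does so with probability at most $\gamma+o(1)$. This proves 2). ∎

**Remark 3.** *Algorithm 1 does not use the detector. Keeping the parity matrix or the window length secret, or running several time-invariant detectors in parallel, therefore does not change the exponent within the class of Theorem 2.*

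### B. Active Design

Following [1], let the sensor transmit $\zeta=\mathcal F(q)y$ in place of $y$. The filter $\mathcal F$ is square, proper, rational and stable, has a proper stable inverse, and does not depend on $\epsilon$. The controller recovers $y$ exactly, so control performance is unchanged. The packets are now $col\{u,\zeta\}$.

**Corollary 1.** *Let Assumption 1 hold.*

1. *For every such filter, the conclusions of Theorem 2 hold for all $\beta>p$.*
2. *Suppose that $A$ is nonsingular and $\operatorname{rank}C=p$. Let $r_G$ be the normal rank of $G$, and let $j\ge1$ satisfy $n+jr_G\ge2p$. For all but finitely many $a\in(-1,1)$, the filter $\mathcal F=(1-aq^{-1})^{-j}I$, with the parity check for $\mathcal FG$, gives the conclusions of Theorem 1 for all $\beta<p$. If $G$ has full row rank, $j=1$ suffices.*

*Proof.* The filtered packets satisfy Assumption 1 for a minimal realization of $\mathcal FG$. Its output matrix has rank at most $p$, which proves 1).

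For 2), choose $a\ne0$ such that $|a|$ is not the modulus of an eigenvalue of $A$ and $\operatorname{rank}G(a)=r_G$. The factor $(q/(q-a))^j$ cancels no pole of $G$ and contributes degree $jr_G$ at $a$. So $\mathcal FG$ has McMillan degree $n+jr_G\ge2p$.

Like $G$, it has no nonzero constant left null vector, so its output matrix has rank $p$. It is not a function of $q^i$ for any $i\ge2$, because $a$ is its only pole of modulus $|a|$. Hence Assumption 2 holds, and Theorem 1 applies with exponent $p$. Finally, $n\ge p$, so $r_G=p$ permits $j=1$. ∎

## V. Example Study

The following exponents are calculated from the theorems; no simulation is involved. The first two plants come from [1] and are run with the reference signal described after Assumption 1.

### A. Passive Design Example

Let

$$A=\begin{bmatrix}0.9&0&0\\13.4679&0.9&0\\0&0.1813&1\end{bmatrix},\qquad B=B_w=\begin{bmatrix}0.2835\\0\\0\end{bmatrix},\qquad C=\begin{bmatrix}0&0&1\end{bmatrix}.$$

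Here $n=3$ and $\ell=1$. Both $G_3$ and $G_4$ are nonzero, so Assumption 2 holds. By Remark 2, the best single jump needs $\epsilon^{-3/2+o(1)}$ recorded packets. A bridged loop needs only $\epsilon^{-1+o(1)}$, and no cut-and-paste attack has a smaller exponent.

### B. Active Design Example

For $A=B=B_w=C=1$, the exponent is $1/2$. The filter $\zeta(k)=a\zeta(k-1)+y(k)$ with $0<a<1$ raises the order to two and the exponent to one. This is the strictly stable version of the filter in [1]. It doubles the exponent, and by Corollary 1 no filter in the class, of any order, does better.

### C. A Periodic Example

Let $y(k)=u(k-2)+\epsilon v(k)$ with white $u$. Then $\min\{\ell,n/2\}=1$, but Assumption 2 fails. The even and odd packets form two independent first-order systems, and the parity relations do not couple them. Applying Algorithm 1 to each subsequence defeats (3) for every $\beta>1/2$. Assumption 2 therefore cannot be dropped from Theorem 1.

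## VI. Conclusions

For persistently excited linear Gaussian systems with small noise and an aperiodic impulse response, the recording length that separates security from permanent deception has exponent $\min\{\ell,n/2\}$. The ordinary parity check attains this exponent against every rearrangement of whole packets. No time-invariant detector with rare false alarms and a window of at most one seventh of the recording improves on it. Stable and stably invertible linear output filters can raise it at most to the number of outputs.

The results concern exponents and leave the factors $\epsilon^{o(1)}$ undetermined. They do not cover attackers who replay the channels of a packet separately or who forge new values.

## Appendix

*Proof of Lemma 2.* Choose $K$ and $L$ such that $A+BK$ is stable and $A-LC$ is nilpotent. They are unrelated to the actual controller. Define

$$\hat x(k+1)=(A-LC)\hat x(k)+Bu(k)+Ly(k),\qquad \tilde z=col\{u-K\hat x,\ \epsilon^{-1}(y-C\hat x)\}.$$

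Then $\hat x(k)$ is a linear function of the preceding $n$ packets, and $z$ is recovered from $\tilde z$ by a stable causal filter. The two processes have the same past, and their innovations differ by the factor $diag\{I_m,\epsilon I_p\}$.

The expression $y-C\hat x$ is a parity relation, so it annihilates $z^0$. Thus $\tilde z$ is the output of a fixed stable state-space model whose output matrices are affine in $\epsilon$. By Assumption 1, its spectrum is positive definite for $0<\epsilon\le1$. At $\epsilon=0$ the spectrum is block diagonal. Its upper block is positive definite because $\operatorname{rank}f_0=m$, and its lower block because $f_0+f_1>0$.

The steady-state Kalman predictor of $\tilde z$ is therefore stable and continuous in $\epsilon\in[0,1]$. By compactness, its impulse response is bounded by $c\lambda^j$, and its innovation covariance is bounded above and below, uniformly in $\epsilon$. In particular, the innovation covariance $\Sigma_e$ of $z$ satisfies $\det\Sigma_e\ge\epsilon^{2p}/c$.

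Put $\iota_j=I(z(j);z_{<0}\mid z_{[0,j)})$. For $j\ge n$, the last $j$ packets determine the last $j-n$ values of $\tilde z$. Truncating the predictor of $\tilde z$ to these values increases its error covariance by at most $c\lambda^jI$. Hence $\iota_j\le c\lambda^j$, and summing over $j\ge h$ proves 4).

Let $\Sigma_j$ be the covariance of $j$ consecutive packets. By (P2), its noise-free part has nullity $pj-\delta(\mathcal P_j)$. Thus, for fixed $j$,

$$\sum_{i<j}\iota_i=\tfrac12\log\det\Sigma_j-\tfrac j2\log\det\Sigma_e\le\delta(\mathcal P_j)\log(1/\epsilon)+c.$$

Taking $j=1$ gives the bound in 1). The equality in 1) follows by letting $j\to\infty$ in the stationarity identity $I(z(0);z_{[1,j]})=I(z(j);z_{[0,j)})$. Taking $j=n$ and adding 4) gives 2).

For 3), realize $col\{z^0,z^1\}$ by a stable controllable model driven by white noise, with state $\bar x$ of dimension $g$. Data processing gives

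$$I(z_{<0};z_{\ge g})\le I(\bar x(0);\bar x(g)).$$

The right side does not depend on $\epsilon$. It is finite because the $g$-step controllability Gramian is nonsingular.

For 5), use the bound of [18]: for positive definite $\Sigma'$ and $\Sigma''$, the total variation distance between $N(0,\Sigma')$ and $N(0,\Sigma'')$ is at most

$$\tfrac32\|(\Sigma')^{-1/2}\Sigma''(\Sigma')^{-1/2}-I\|_F.$$

Here both covariances are at least $\epsilon^2I/c$, since $f_0+\epsilon^2f_1\ge\epsilon^2(f_0+f_1)$. They have size at most $dN$, and their entries differ by at most $c\lambda^h$. The claim follows. ∎
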